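# Learning with continuous experts under fractional loss budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic prediction with continuous experts when the bound on an expert's loss is an arbitrary real number, and we ask which fractions of a mistake matter. For every real bound $k$ and sufficiently many experts, we determine the optimal mistake bound to the precision previously known for integer $k$. Whenever $2k$ is not an integer, every weighted-majority master is suboptimal for infinitely many pool sizes, by a margin that is unbounded over $k$. We then identify all the values of an expert's remaining budget at which the optimal mistake bound can jump. They are exactly the fusible numbers, a set of order type $\varepsilon_0$. It follows that every budget can be increased slightly at no cost to the master, whatever the other experts' budgets are, and that Peano arithmetic cannot prove this.

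*Keywords:* On-line learning; Expert advice; Weighted majority; Fusible numbers

## 1. Introduction

We study a deterministic master that predicts binary labels with the help of $m$ experts. The experts predict in $[-1,+1]$ and are charged absolute loss. The master is told that the total loss of some expert will stay within a budget $k$. Cesa-Bianchi et al. [4] analyzed this game for binary experts, and Mukherjee and Schapire [12] extended the analysis to continuous ones. They concluded that, when $2k$ is an integer and $m$ is large, a weighted majority vote is optimal and continuous experts are no stronger than *abstaining* experts, which predict in $\{-1,0,+1\}$.

The loss of a continuous expert is a real number, however. Even if $k$ is an integer, the budgets left after one round need not be. Against abstaining experts, every budget can be rounded down to a multiple of $1/2$ without changing the value of the game. We ask what replaces the multiples of $1/2$ when the experts are continuous.

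In Section 3 we treat many experts with a common budget $k=j+\alpha$, where $j=\lfloor k\rfloor$. We find the number of experts needed to force $T$ mistakes, up to an additive term independent of $T$. Compared with budget $j$, the fraction $\alpha$ divides this number asymptotically by $1+\lfloor\lg\frac1{1-\alpha}\rfloor$. Against a weighted majority it divides it by at least $\frac1{1-\alpha}$. These factors agree only for $\alpha\in\{0,\frac12\}$, so the optimality of weighted majority found in [12] holds at no other budget.

Our main result concerns arbitrary states of the game, in which the remaining budgets may differ. The budgets at which the value can jump are exactly the *fusible numbers*
$$0,\ \tfrac12,\ \tfrac34,\ \tfrac78,\ \dots,\ 1,\ \tfrac98,\ \dots$$
of Erickson, Nivasch and Xu [8]. It is easy to see that no other budget matters. The converse is harder, because we may choose only the budgets, while the adversary chooses every prediction. In Sections 4 and 5 we construct budgets that force the adversary to reproduce any prescribed binary tree.

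**Other related work.** The potential of [12] is an extremal tail probability for martingales. Bentkus [2] computed it at integer points and Dzindzalieta [6] at all real points. Our potential is a different one. It is equivalent to the average-case control problem solved by Lichtenstein, Linial and Saks [10], and we claim no novelty for it. Section 6 derives it in the form we need, using an argument modeled on the analysis of bold play by Dubins and Savage [5].

Recursion (1) below also governs the randomized Littlestone dimension of Filmus et al. [9]. In that setting a concept class restricts the available trees, whereas here nothing does. Our endgame adapts Spencer's [13]. Independence results of other kinds in learning theory appear in [1,3].

## 2. Expert learning model

A *pool* is a list of real budgets $P=(b_1,\dots,b_m)$. Each round proceeds as follows.

- The adversary announces a prediction $\xi_i\in[-1,+1]$ for each expert.
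- The master predicts a label in $\{-1,+1\}$.
- The adversary reveals the label $y$, and each $b_i$ decreases by $\frac12|y-\xi_i|$.

The adversary must keep some budget nonnegative. Let $\operatorname{opt}(P)$ be the least number of mistakes that a deterministic master can guarantee. We write $\operatorname{opt}_m(k)$ when there are $m$ budgets equal to $k$. The states of that game are pools with unequal budgets.

A *weighted-majority master*, as in [12], chooses real weights $w_i$ before seeing the round's predictions. It outputs $\operatorname{sign}\sum_i w_i\xi_i$, and a tie counts as a mistake.

A prediction leaves an expert with one of two budgets, its *children*, depending on the label. A *move* from $b$ is thus a pair $b''\le b'\le b$ with $b'+b''=2b-1$. Its *orientation* says which label leads to which child.

### 2.1. Coverings

We regard label sequences as nodes of a binary tree. For $A\subseteq\{\pm1\}^T$, let $\operatorname{cost}(A)$ be the least $b$ such that one expert, predicting from past labels, has loss at most $b$ on every sequence in $A$. The empty set has cost $-\infty$, and a singleton has cost $0$. If the two subtrees of $A$ have costs $c_+$ and $c_-$, then optimizing the first prediction gives
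$$\operatorname{cost}(A)=\max\left\{c_+,\ c_-,\ \frac{c_++c_-+1}{2}\right\}.\tag{1}$$
In particular, cost is invariant under automorphisms of the tree.

A pool *covers depth $T$* if $\{\pm1\}^T$ is a union of sets $A_i$ with $\operatorname{cost}(A_i)\le b_i$. The next lemma is standard for binary experts [7,11].

**Lemma 1.** *$\operatorname{opt}(P)$ is the largest depth that $P$ covers.*

**Proof.** Given a covering, the adversary lets the experts follow their strategies and contradicts the master in every round.

Conversely, let $T$ be the largest depth covered. After the predictions are announced, the two possible successor pools cannot both cover depth $T$. The master can therefore predict so that a mistake lowers the largest depth covered. This depth never increases, and it remains nonnegative. □

### 2.2. Fusible numbers

The *fusible numbers* form the smallest set that contains $0$ and contains $(x+y+1)/2$ whenever it contains $x,y$ with $|x-y|<1$. By (1), they are exactly the costs of nonempty sets. We use the following results.

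**Theorem 1** (*Fusible numbers* [8, Theorems 1.1–1.3 and Lemma 2.8]).

1. *The fusible numbers are well-ordered, with order type $\varepsilon_0$.*
2. *For integers $n\ge8$, consecutive fusible numbers in $[n,\infty)$ differ by at most $1/F_{\varepsilon_0}(n-7)$, where $F$ is the fast-growing hierarchy.*
3. *If $x$ has an expression tree of height $n$, then $x+2^{-n-1}$ is fusible.*
4. *Peano arithmetic (PA) does not prove that every fusible number has an expression tree of maximum height.*

Write $(P,x)$ for the pool $P$ with one further expert of budget $x$. We call $x\ge0$ *critical* if some $P$ satisfies $\operatorname{opt}(P,x)>\operatorname{opt}(P,x')$ for all $x'<x$. We can now state our main result.

**Theorem 2** (*Critical budgets*). *A budget is critical if and only if it is fusible. The pool $P$ can be taken to have dyadic budgets.*

One direction is immediate. If $P$ witnesses that $x$ is critical, then in a covering of depth $\operatorname{opt}(P,x)$ the last expert's set must have cost exactly $x$. We defer the converse to Section 5 and first give a consequence.

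**Corollary 1.** *For $b\ge0$, let $\epsilon(b)$ be the supremum of all $\epsilon$ such that $\operatorname{opt}(P,b+\epsilon)=\operatorname{opt}(P,b)$ for every dyadic pool $P$. Then $\epsilon(b)>0$, and*
$$\epsilon(b)\le 1/F_{\varepsilon_0}(\lfloor b\rfloor-7)\qquad\text{for } b\ge8.$$
*PA does not prove that $\epsilon(b)>0$ for every dyadic $b\ge0$.*

**Proof.** By Lemma 1 and Theorem 2, $\epsilon(b)$ is the distance from $b$ to the next larger fusible number. Nonnegative integers are fusible, so parts 1 and 2 of Theorem 1 give the bounds.

For dyadic budgets, Lemma 1 expresses $\operatorname{opt}$ arithmetically. Our proof of Theorem 2 then uses only finite objects and ordinary induction, and it does not use Theorem 1. It can therefore be carried out in PA, as can the induction on $n$ that proves part 3. Hence PA proves that if $x$ is fusible and $\epsilon(x)>0$, then the expression trees of $x$ have bounded height. Part 4 finishes the proof. □

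## 3. Mistake bounds for real budgets

### 3.1. Volumes

Let $L_t(b)$ be the largest size of a subset of $\{\pm1\}^t$ with cost at most $b$. Then $L_t(b)$ is the maximum of $L_{t-1}(b')+L_{t-1}(b'')$ over all moves from $b$.

For $b\ge0$, write $b=j+\sum_i2^{-n_i}$, where $j=\lfloor b\rfloor$ and $n_1<n_2<\cdots$. Binary expansions never end in an infinite string of ones. The *volume* of $b$ is the polynomial
$$V_t(b)=\binom{t+1}{\le j}+\sum_{i:\ \ell_i\ge0}\binom{t+1-n_i}{\ell_i},\qquad \ell_i=j+i-n_i,\tag{2}$$
where $\binom n{\le j}=\sum_{i\le j}\binom ni$. Negative budgets have volume $0$.

We call the first term of (2) the *body* and the others *atoms*. The $i$th atom has *position* $n_i$ and *level* $\ell_i$. There are finitely many atoms, and their levels are non-increasing. Every finite sequence $j\ge\ell_1\ge\ell_2\ge\dots\ge0$ arises from a dyadic budget.

The *canonical move* from $j+\alpha$ has children $j$ and $j-1+2\alpha$. Pascal's rule gives
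$$V_t(j+\alpha)=V_{t-1}(j)+V_{t-1}(j-1+2\alpha).\tag{3}$$
The second child inherits all the atoms. An atom in position $1$ is *absorbed* into that child's body.

**Theorem 3** (*Volume of a budget*, cf. [10]). *For each $b$ and all sufficiently large $t$, $L_t(b)=V_t(b)$.*

The proof is in Section 6. Following [13], we call an expert with budget $0$ a *penny*. The next lemma, proved in the Appendix, says that counting is exact once pennies are plentiful.

**Lemma 2.** *Fix a finite set of nonnegative budgets and a constant $c$. For large $t$, a pool with budgets in this set covers depth $t$ if its total volume is $2^t$ and it has at least $2^t/t^c$ pennies.*

### 3.2. Equal budgets

**Theorem 4** (*Learning with a real budget*). *Fix a real $k\ge0$. For large $T$, the least $m$ with $\operatorname{opt}_m(k)\ge T$ satisfies*
$$\frac{2^T}{V_T(k)}\le m<\frac{2^T}{V_T(k)}+2^{\lfloor k\rfloor+1}.$$

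**Proof.** The first inequality follows from Lemma 1 and Theorem 3.

For the second, put $J=\lfloor k\rfloor+1$, and round $2^T/V_T(k)$ up to a multiple $m$ of $2^J$. For $J$ rounds use canonical moves, with half the experts of each budget in each orientation. Every node at depth $J$ then has at least $m/2^J$ pennies. Its volume lies between $2^{T-J}$ and $2^{T-J}+V_T(k)$. Discard pennies to remove the surplus, and apply Lemma 2. □

The atoms of level $j$ come from the leading ones of $\alpha$. Therefore
$$V_T(j+\alpha)\sim\kappa(\alpha)\binom Tj,\qquad \kappa(\alpha)=1+\Big\lfloor\lg\frac1{1-\alpha}\Big\rfloor.$$

### 3.3. Weighted majority is suboptimal

Let $\gamma(\alpha)=1/\big((1-\alpha)\kappa(\alpha)\big)$. This exceeds $1$ unless $\alpha\in\{0,\frac12\}$, and it tends to infinity as $\alpha\to1$.

**Theorem 5** (*Lower bound for weighted majority*). *Let $k=j+\alpha$ with $2k\notin\mathbb Z$, and let $e\ge0$ be an integer with $2^e<\gamma(\alpha)$. For infinitely many $m$, every weighted-majority master can be forced to make $\operatorname{opt}_m(k)+e+1$ mistakes.*

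**Proof.** Take $m=\lceil2^T/V_T(k)\rceil-1$ with $T$ large, so that $\operatorname{opt}_m(k)\le T-1$.

The label will always be $+1$. Suppose the predictions are drawn so that each expert's loss has mean $1/2$. Then $\sum_iw_i\xi_i$ has mean zero, so some outcome causes a mistake. The adversary chooses such an outcome from the following distribution. Initially all experts are *fresh*.

- If $\alpha<\frac12$, a fresh expert loses $\alpha$ with probability $\rho=1/(2-2\alpha)$. Otherwise it loses $1$ and is discarded. Put $\theta=0$.
- If $\alpha>\frac12$, a fresh expert loses $\alpha$ with probability $\rho=1/(2\alpha)$. Otherwise it loses nothing and stays fresh. Put $\theta=1-\rho<\frac12$.
- An expert with integer budget loses $0$ or $1$ with equal probability, and is discarded when its budget becomes negative.
- Discarded experts abstain.

Couple the choices so that, among experts of each budget, the number making each choice is always within one of its mean. An undiscarded expert keeps its budget with probability at most $1/2$, so the accumulated rounding errors are $O(1)$. After $n$ rounds, the number of undiscarded experts is therefore at least
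$$m\sum_{i=1}^n\theta^{i-1}\rho\,2^{i-n}\binom{n-i}{j}-O(1)=\frac{(1+o(1))\,m}{(1-\alpha)2^{n}}\binom nj-O(1).$$
Here we used $2\rho/(1-2\theta)=1/(1-\alpha)$.

For $n=T+e-u$, this number is $(\gamma(\alpha)2^{-e}+o(1))2^u-O(1)$, which exceeds $2^u$ when $u$ is a large constant. Repeatedly halving $2^u$ of these experts forces $u$ more mistakes, for a total of $T+e$. □

## 4. Analysis of moves with little waste

Volumes alone do not account for Theorem 2. For example, the budgets $1$ and $9/8$ have the same volume. We also need to know how volume can be divided between the two children.

The *waste* of a move is the polynomial $V_t(b)-V_{t-1}(b')-V_{t-1}(b'')$. By Theorem 3, it is nonnegative for large $t$.

Define operators on polynomials by $(pf)(t)=f(t-1)$ and $q=1-p$. Thus $p$ preserves degree and $q$ lowers it by one. For $\alpha\in[0,1)$, let
$$Q(\alpha)=\sum p^{i}q^{z+1},$$
with one term for each digit $1$ of $\alpha$, where $i$ and $z$ count the ones and zeros before that digit.

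Put $E=\binom{t+1}{j+1}$. The atoms of $j+\alpha$ are the nonzero terms of $Q(\alpha)E$. In the same variable $t$, a child $j+\alpha'$ has atoms $pQ(\alpha')E$, and a child $j-1+\alpha''$ has atoms $qQ(\alpha'')E$.

A term $f$ of the parent is *split* if the children receive $pf$ and $qf$. It is *passed whole* if one child receives $f$, possibly absorbing it. In either case we call what the children receive *pieces* of $f$.

**Lemma 3.** *Let $0\le d<\lfloor b\rfloor$ be an integer. Call an atom heavy if its level exceeds $d$, and light otherwise. Suppose a move from $b$ has waste of degree at most $d$.*

*(a) The body is split, and each heavy atom is split or passed whole. All other atoms of the children, which we call new, are light. For large $t$, their sum is at most the sum of the light atoms of $b$.*

*(b) Suppose a heavy atom is passed whole and more than $d$ heavy atoms follow it. Then all these following atoms are passed whole to one child, and the other child has no new atoms.*

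**Proof.** Write $b=j+\alpha$. If both children were below $j$, the waste would have degree $j$. So $b'=j+\alpha'$ and $b''=j-1+\alpha''$, with $0\le\alpha'\le\alpha\le\alpha''$ and $\alpha'+\alpha''=2\alpha$.

If $\alpha'=\alpha''$, every atom is split and we are done. If $\alpha'<\alpha''<1$, write $\alpha'=0.w0\beta$ and $\alpha''=0.w1\zeta$ in binary, with common prefix $w$ and tails $\beta,\zeta\in[0,1)$. The atoms coming from $w$ are split. Let $\sigma=p^iq^z$, where $w$ has $i$ ones and $z$ zeros. There are three cases.

*Case 1: $\alpha''<1$ and $\beta+\zeta\ge1$.* Then $\alpha$ begins with $0.w10$, and its next term is $\sigma qE$. The children's remaining terms all contain the factor $\sigma q^2$, so they have lower level. The bound on the waste forces $\sigma qE$ to have level at most $d$. All heavy atoms thus come from $w$, and we are done.

*Case 2: $\alpha''<1$ and $\beta+\zeta<1$.* Then $\alpha$ is $0.w01$ followed by the digits of $\beta+\zeta$. The next term $\sigma q^2E$ is passed whole to $b''$. Put $f=\sigma pqE$.

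*Case 3: $\alpha''\ge1$.* Put $\beta=\alpha'$ and $\zeta=\alpha''-1$. Then $\alpha$ is $0.1$ followed by the digits of $\beta+\zeta$. The first atom is passed whole to $b''$ and absorbed. Put $f=pE$.

In Cases 2 and 3, the parent's remaining terms are $Q(\beta+\zeta)f$, and the children's are $Q(\beta)f$ and $Q(\zeta)f$. By symmetry assume $\beta\ge\zeta$. If $\zeta=0$, all remaining terms pass whole to one child.

Otherwise, let $n$ be the first position where $\beta$ and $\beta+\zeta$ differ, and let $i$ count the ones before it. The $i$ corresponding terms pass whole to the child holding $\beta$. The parent's term at position $n$ has level $\mu=\deg f-n+i$, and all further terms of $\beta$ have lower level.

We have $\zeta<2^{1-n}$, and if $i=0$ then also $\zeta\le\beta<2^{-n}$. So all terms of $\zeta$ have level at most $\mu-\max(i,1)$. The bound on the waste now forces $\mu\le d$, and every remaining heavy atom is among the first $i$ terms. Under the hypothesis of (b) we have $i>d$, so $\zeta$ contributes no atoms.

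In every case, the last assertion of (a) says that the waste is nonnegative. □

## 5. Every fusible number is critical

In this section we finish the proof of Theorem 2. Fix a fusible number $x$ and a set $A_0\subseteq\{\pm1\}^D$ of cost $x$, with $D\ge1$.

We construct a pool $P$ of volume $2^T-|A_0|$. For each $u\in\{\pm1\}^D$, one expert carries a *cargo* of atoms, which is one unit short if $u\in A_0$. Further atoms, called *keys*, force the cargoes to travel intact along the paths $u$, up to an automorphism of the tree. The additional expert must then cover a copy of $A_0$.

### 5.1. The pool

Put $\tau=T+1$, and write $\langle n,\ell\rangle$ for the polynomial $\binom{\tau-n}{\ell}$. It vanishes at $\tau=n,\dots,n+\ell-1$. We express volumes at all depths in this variable. Thus
$$p\langle n,\ell\rangle=\langle n+1,\ell\rangle,\qquad q\langle n,\ell\rangle=\langle n+1,\ell-1\rangle,$$
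and an atom $\langle n,\ell\rangle$ can be absorbed only in round $n$.

The cargo comes from the following binomial representation of Macaulay type.

**Lemma 4.** *For integers $c>K\ge0$, there is a sequence $K=\ell_1\ge\dots\ge\ell_N=0$, containing every level from $K$ to $0$, such that $\langle c-K,K\rangle=\sum_i\langle c+i-\ell_i,\ell_i\rangle$.*

**Proof.** Keep a list of pending terms, initially $\langle c-K,K\rangle$. At stage $i$, every pending term $\langle n,\ell\rangle$ has $n+\ell<c+i$. Take one of highest level. Replace it by its $p$-piece, adding its $q$-piece to the list if nonzero, and repeat until $n+\ell=c+i$. Output the result.

Each stage removes a term of level $\ell$ and adds finitely many of level $\ell-1$, at least one if $\ell>0$. So the process ends, and it visits every level. □

A *transversal of rank $r$* is a set of $2^r$ elements of $\{\pm1\}^D$ with distinct prefixes of length $r$. List all transversals of ranks $0,\dots,D$ in order of rank, each twice in succession, as $U_1,\dots,U_G$. By symmetry, each $u$ belongs to the same number $h$ of them. Set
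$$d=\lceil x\rceil,\qquad K=2d+D+1,\qquad C=(D+2)2^{2D+3}.$$
Choose an even $\lambda\ge D+3$ so large that, for integers $e_g$ with $|e_g|\le C$,
$$\Big|\sum_{g=1}^Ge_g(\lambda^g+g)\Big|\le GC\quad\Longrightarrow\quad e_1=\dots=e_G=0.\tag{4}$$
Let $B$ be a power of two exceeding $\lambda^G+2G+D+K$. Put
$$l_g=3B-\lambda^g-g,\qquad c=3B+h,\qquad a=\langle c-K,K\rangle.$$
The two copies of a transversal receive values $l_g$ of opposite parity.

The pool has four kinds of expert.

- **Carriers.** For each $u\in\{\pm1\}^D$ there is an expert whose budget has integer part $3B$. Its first $h$ atoms are its keys, one of level $l_g$ for each $U_g\ni u$. A key has the rank of its transversal. The remaining atoms are the cargo given by Lemma 4, with sum $a$. If $u\in A_0$, we delete the last atom, which is the constant $1$.
- **Links.** For each key $\langle n,l_g\rangle$ of rank $r$, and each $i$ with $r+3\le i\le n$, there is an expert whose only atom is $\langle i,l_g-1\rangle$. By Pascal's rule, a key and its links sum to $\langle r+2,l_g\rangle$.
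- **Spares.** There are $2^B-2^D$ experts whose only atom is $a$.
- **Bulk.** There are at least $\lfloor2^T/T^{4B+1}\rfloor$ experts of each integer budget $B,\dots,4B$. Their numbers are chosen to make the total volume $2^T-|A_0|$.

All integer parts lie between $B$ and $4B$. Only the bulk depends on $T$, and implied constants below do not.

We take $\tau$ to be a large multiple of $((B+1)!)^2$. To see that the bulk can be chosen as required, it suffices to check that $\binom\tau{\le B}$ and $\binom\tau{\le B+1}$ are coprime, since the volume left to fill exceeds their product.

Modulo a prime at most $B+1$, we have $\binom\tau{\le B}\equiv1$. A larger prime dividing both numbers would divide $\binom\tau{B+1}$. Modulo that prime, $\tau\equiv i$ for some $0\le i\le B$, and then $\binom\tau{\le B}\equiv2^i\not\equiv0$.

### 5.2. Budget $x$ suffices

**Lemma 5.** *The pool $(P,x)$ covers depth $T$.*

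**Proof.** Temporarily replace the last expert by one penny for each $u\in A_0$, so that the total volume is $2^T$. Give carrier $u$, its links and its penny a common path of length $B$ beginning with $u$. Give the other paths of length $B$ to the spares, one each.

For $B$ rounds all experts make canonical moves. We orient these so that atoms and the added pennies follow their paths. We show that the bulk can be oriented to halve the volume exactly in each round $s\le B$.

Call an integer-valued polynomial of degree at most $4B$ *null* if it vanishes at $\tau=s,\dots,B$. By Newton's expansion at $\tau=s$, the null polynomials are the integer combinations of
$$\langle s,j\rangle,\qquad B-s+1\le j\le4B.\tag{5}$$
Consider the difference in volume between the two children of a node. Each body contributes one of the polynomials (5), with a sign. Atoms already absorbed are null, so we may count them as still following their paths. Cargoes, spares and added pennies cancel, since every path carries exactly $a$.

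It remains to consider the keys and links belonging to a transversal $U_g$ of rank $r$.

- If $s\le r$, equally many members of $U_g$ go each way, and their contributions cancel.
- If $s=r+1$, the two copies of the transversal contribute $\pm(\langle s+1,l\rangle+\langle s+1,l'\rangle)$, where $l,l'$ have opposite parity. This is null, since its value at $\tau=s$ is $\pm((-1)^l+(-1)^{l'})=0$.
- If $s\ge r+2$, then $\langle r+2,l_g\rangle$ is itself null.

The difference is therefore a multiple of the greatest common divisor of the numbers (5). This divisor is odd, because $\binom{\tau-s}{B}$ is odd by Lucas's theorem. The difference is also even, because the total volume at the node is even.

Begin by dividing the bulk experts of each budget as evenly as possible between the two orientations. The difference is then polynomially bounded in $T$. Reversing a bulk expert of budget $j$ changes it by $\pm2\langle s,j\rangle$, so polynomially many reversals make it zero. Enough experts are available: inductively, every node at depth $s-1$ has $\Omega(2^T/T^{4B+1})$ bulk experts of each budget in (5).

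After round $B$, Lemma 2 applies at every node and completes the covering. The added pennies cover at most one leaf below each $u\in A_0$, and no other leaves. Those leaves form a set of cost at most $x$. □

### 5.3. No smaller budget suffices

Suppose $(P,x')$ covers depth $T$ with $x'\le x$, and let $A$ be the last expert's set. Then $|A|=O(T^d)$. We show that $\operatorname{cost}(A)\ge x$ when $T$ is large.

We first reduce to finitely many moves. Choose a negative power of two $\eta$, independent of $T$, such that adding $D\eta$ to the budgets of $P$ changes none of their bodies or atoms. Make this addition, and round the predictions in the first $D$ rounds so that losses are multiples of $\eta$. Every expert still covers its set.

The budgets of the experts of $P$ down to depth $D$ now belong to a fixed finite set. We will repeatedly use the fact that, for large $T$, a polynomial from a fixed finite list whose value is $O(T^i)$ has degree at most $i$.

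Let $\Phi(v)$ be the total volume of the experts of $P$ at a node $v$ of depth $|v|\le D$. The covering gives $\Phi(v)\ge2^{T-|v|}-|A|$. Waste is nonnegative, so the values of $\Phi$ at any one depth sum to at most $2^T$. Hence
$$\Phi(v)=2^{T-|v|}+O(T^d).\tag{6}$$
Every move in the first $D$ rounds thus has waste of degree at most $d$, and Lemma 3 applies. In particular, bulk experts never acquire atoms.

Let *group $g$* consist of all pieces of the keys of level $l_g$ and of their links. These pieces have positions at most $B-K$ and levels at least $B$. All other atoms have level at most $K$, so they are never absorbed in these rounds.

Let $H(v)$ be the sum of the bodies and group pieces at $v$. Then $H(v)=H(v_+)+H(v_-)$ for the children $v_\pm$ of $v$, and $\Phi-H=O(T^K)$.

Fix a node $v$ of depth $s-1<D$. Write the pieces of group $g$ sent to $v_+$, minus those sent to $v_-$, as
$$I_g=\sum_nc_{g,n}\langle n,l_g\rangle,$$
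using $q=1-p$. An original atom in position $n_0$ contributes only for $n_0-1\le n\le n_0+D$, and by at most $2^{D+2}$ in absolute value. A group has at most $2^{D+1}$ original atoms in each position. Therefore the $c_{g,n}$ are integers with $|c_{g,n}|\le C$.

**Lemma 6.** *We have $H(v_+)=H(v_-)$, and $c_{g,n}=0$ whenever $n\ge s+2$.*

**Proof.** Let $\omega=\prod_{i=s}^B(\tau-i)$, which has degree greater than $K$. Let $R$ be the remainder of the integer polynomial $(4B)!\sum_gI_g$ on division by $\omega$. The bodies contribute terms of the form (5), so, as integers,
$$(4B)!\,\big(H(v_+)-H(v_-)\big)\equiv R(\tau)\pmod{\omega(\tau)}.$$
The left side is $O(T^K)$ by (6). Both sides are $o(\omega(\tau))$, so they are equal, and $\deg R\le K$.

Every group piece vanishes at the $K+1$ points $B-K,\dots,B$, and hence so does $R$. Thus $R=0$. This proves the first claim and shows that $\sum_gI_g$ vanishes at $s,\dots,B$.

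Let $n$ be the largest position with some $c_{g,n}\ne0$, and suppose $n\ge s+2$. Put $e_g=(-1)^{l_g}c_{g,n}$. Evaluating at $\tau=n-1$ and at $\tau=n-2$ gives
$$\sum_ge_g=0,\qquad \sum_ge_g(l_g+1)=-\sum_g(-1)^{l_g}c_{g,n-1}.$$
Hence $|\sum_ge_g(\lambda^g+g)|\le GC$, contradicting (4). □

**Lemma 7.** *Let $U_g$ have rank $r$. A node of depth $r$ holds at most one whole key of group $g$. If $r<D$, no piece of group $g$ is split in round $r+1$.*

**Proof.** No piece of the group is absorbed in the first $r+1$ rounds. Its pieces at $v$ sum to $\Psi_v(p)\langle r+2,l_g\rangle$, where $\Psi_v$ has one summand $p^i(1-p)^j$ for each piece. At the root, $\Psi=2^r$.

By Lemma 6, $\Psi_{v_+}=\Psi_{v_-}$ in rounds $s\le r$. So $\Psi_v=1$ at depth $r$. A whole key contributes $1$ to $\Psi_v(1)$, and no piece contributes negatively. This proves the first claim.

In round $r+1$, Lemma 6 says that $\Psi_{v_+}-\Psi_{v_-}$ is constant. Thus $\Psi_{v_+}$ and $\Psi_{v_-}$ are constants with sum $1$. Their values at $p=1$ are nonnegative integers, so one of them is zero. Each summand is positive at $p=1/2$, so the corresponding child receives no piece at all. □

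**Proof of Theorem 2.** We claim that each carrier $u$ has a path $\pi(u)$ of length $D$ with two properties:

- At depth $r$ on this path, it holds, whole, its keys of rank at least $r$ and the heavy atoms of its cargo.
- Off this path, its only atoms are pieces of keys.

Suppose this holds down to depth $r<D$. By Lemma 7, the carrier's keys of rank $r$ are passed whole in round $r+1$. They are followed by at least $K-d>d$ heavy atoms. Lemma 3(b) therefore sends all later heavy atoms whole to one child and gives the other child no new atoms. Off the path, Lemma 3(a) allows no new atoms later. This proves the claim by induction.

If $u$ and $u'$ have different prefixes of length $r$, some transversal of rank $r$ contains both. By Lemma 7, $\pi(u)$ and $\pi(u')$ then also have different prefixes of length $r$. There are only $2^r$ such prefixes, so $\pi$ must preserve equality of prefixes as well. It is thus an automorphism of the tree.

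Now take $u\in A_0$ and $v=\pi(u)$. At the root, $H=2^T-2^Ba$, so Lemma 6 gives $H(v)=2^{T-D}-2^{B-D}a$. The only cargo at $v$ is that of $u$. By Lemma 3(a), its value is $a-1-\delta$, where $\delta\ge0$ is a polynomial of degree at most $d$. If $S$ is the sum of the spares' atoms at $v$, then
$$\Phi(v)=2^{T-D}+Z-1-\delta,\qquad Z=S+(1-2^{B-D})a.$$
By (6), $\deg Z\le d$. But $a$ and all its pieces vanish at $\tau=c-K+D,\dots,c-1$, which gives $K-D>d$ roots. So $Z=0$, and $\Phi(v)<2^{T-D}$.

It follows that $A$ contains a leaf below $\pi(u)$ for every $u\in A_0$. Therefore
$$x'\ge\operatorname{cost}(A)\ge\operatorname{cost}(\pi(A_0))=x.$$
Together with Lemmas 1 and 5, this shows that $x$ is critical. □

## 6. Proof of Theorem 3

We construct an upper bound $W_t$ for $L_t$ by specifying its jumps.

A *block* is a finite subset of $(0,1]$. A *window* is an interval $(y,y+u]\subseteq(0,1]$, and its *count* is the number of points of the block in it. A block is *good* if, among windows of any given length, the leftmost has the smallest count and the rightmost has the largest.

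Write $X\preceq Y$ if, for every length, the leftmost and rightmost counts of $X$ are at most the corresponding counts of $Y$. Let $XY=\frac12\big(X\cup(1+Y)\big)$.

**Lemma 8.** *If $X\preceq Y\preceq Z$ are good, then $XY$ and $YZ$ are good and $XY\preceq YZ$.*

**Proof.** The comparison is immediate. For goodness, work with $X\cup(1+Y)$ and consider a window of length at most $1$. If it lies in one half, both bounds follow from the hypotheses.

Otherwise it consists of a suffix of $X$ and a prefix of $Y$. Replace the latter by the equally long prefix of $X$, and slide the suffix left until the two are adjacent. Neither step increases the count, and the result is the leftmost window. The upper bound is symmetric.

For a longer window, cancel its overlap with the leftmost or rightmost window. This reduces the comparison to windows of length less than $1$. □

Define blocks $S_{t,j}$ for integers $j<\lceil t/2\rceil$. Let $S_{0,-1}=\{1\}$ and $S_{0,j}=\emptyset$ for $j<-1$. Let
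$$S_{t+1,j}=S_{t,j-1}S_{t,j},$$
where for $t=2j$ the undefined block $S_{t,j}$ is replaced by $S_{t,j-1}$. By Lemma 8, all blocks are good and increase with $j$. Also $|S_{t,j}|=\binom{t+1}{j+1}$.

For $b\le\lceil t/2\rceil$, let $W_t(b)$ count the points of $\bigcup_j(j+S_{t,j})$ that are at most $b$. The construction gives $W_t(j)=\binom{t+1}{\le j}$ at integers, $W_t(t/2)=2^t$, and
$$W_{t+1}(j+\alpha)=W_t(j)+W_t(j-1+2\alpha)\tag{7}$$
whenever $0\le\alpha\le1$ and $j+\alpha\le(t+1)/2$.

**Lemma 9.** *Suppose $b'-1\le b''\le b'\le\lceil t/2\rceil$ and $b=(b'+b''+1)/2\le(t+1)/2$. Then $W_t(b')+W_t(b'')\le W_{t+1}(b)$.*

**Proof.** We use induction on $t$. If both points lie in one interval $[j,j+1]$, move them apart at equal speeds until one reaches an endpoint. By goodness the sum does not decrease, and by (7) it ends at $W_{t+1}(b)$.

Otherwise $b'=j+\alpha'$ and $b''=j-1+\alpha''$, with $0<\alpha'\le\alpha''<1$. If $t=0$, the sum is zero. If $t\ge1$ and $b'\le t/2$, then (7) and the inductive hypothesis give
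$$\begin{aligned}W_t(b')+W_t(b'')&=W_t(j)+W_{t-1}(j-1+2\alpha')+W_{t-1}(j-2+2\alpha'')\\&\le W_t(j)+W_t(j-1+\alpha'+\alpha'')=W_{t+1}(b).\end{aligned}$$

If $b'>t/2$, then $t=2j+1$ and $\alpha',\alpha''>\frac12$. The jumps of $W_t$ in $(j-\frac12,j+1]$ form three consecutive half-size copies of $S_{t-1,j-1}$. Replacing the points by $b'-\frac12$ and $b''+\frac12$ therefore preserves the sum and returns us to the first case. □

**Proof of Theorem 3.** By induction, $L_t(b)\le W_t(b)$ for $b\le t/2$. In the inductive step, cap both children at $t/2$, where $W_t$ equals $2^t$, and apply Lemma 9.

For fixed $b$, a bounded number of canonical moves leaves only integer or negative budgets. So (3) and (7) give $W_t(b)=V_t(b)$ for large $t$.

For the reverse inequality it likewise suffices to treat integers $j$. Abstaining throughout gives $L_{2j}(j)=2^{2j}=\binom{2j+1}{\le j}$. Canonical moves then give $L_t(j)\ge\binom{t+1}{\le j}$ for all $t\ge2j$. □

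## 7. Conclusion

Against abstaining experts, only multiples of $1/2$ can be critical budgets. Against continuous experts, the critical budgets are the fusible numbers, and weighted majority is suboptimal at every common budget outside $\frac12\mathbb Z$. Our proof that every fusible number is critical uses unequal budgets. The jumps of $k\mapsto\operatorname{opt}_m(k)$ are all fusible, and by Theorem 4 they include, as $m$ varies, every jump of the volume (2). We leave their exact description open.

## Appendix. The endgame

**Proof of Lemma 2.** Close the set of budgets under canonical moves, dropping negative values. The set remains finite. Let $\beta$ be its largest integer part. All implied constants depend only on this set. We use canonical moves until a large constant number $t_1$ of rounds remains, and we take $t$ large in terms of $t_1$ and $c$.

With $u$ rounds left, divide the experts of each positive budget as evenly as possible between the two orientations. The resulting imbalance is $O(u^\beta)$. If there are at least that many pennies, they can be distributed to give each child volume exactly $2^{u-1}$.

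To count the pennies, compare with the fractional process in which each expert is replaced by half a copy of each child. For each positive budget, the actual count exceeds the fractional count by $O(1)$. This follows by downward induction on the budget, since at most half of a budget's error returns to that budget in each round.

Let $Y_u$ be the fractional volume of the positive budgets. The ratio $Y_u/2^u$ does not increase during play, so $Y_u\le(1-t^{-c})2^u$.

We also have $Y_u=O(2^uu/t)$. Indeed, after a bounded number of rounds all surviving budgets are integers. An expert starting at $b$ has budget $j\ge1$ at no more than $L_{t-u}(b-j)=O(t^{\lfloor b\rfloor-j})$ nodes, with volume $O(u^j)$ at each. These account for an $O(u/t)$ fraction of its initial volume.

The number of pennies is at least $2^u-Y_u-O(u^\beta)$. This is enough for every $u\ge t_1$: use the first bound on $Y_u$ when $u\ge\sqrt t$, and the second otherwise.

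At $u=t_1$ we have $Y_u<1$. The number of positive budgets at a node is therefore bounded independently of $t_1$. Give each such expert a largest set allowed by its budget, which has size $O(t_1^\beta)$. Multiply each set coordinatewise by an independent uniform sign vector. Costs are unchanged, and the expected number of overlaps is $O(t_1^{2\beta}2^{-t_1})<1$. The sets can thus be made disjoint. Since the total volume is $2^{t_1}$, the pennies cover exactly the remaining leaves. □
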